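# Tie-Breaking Decides the Runtime of Coevolutionary Local Search on Bilinear

Claude

*Autonomous unpublished manuscript*

## Abstract

The coevolutionary algorithm RLS-PD is known to reach the Nash equilibrium of the BILINEAR game in $O(n^{3/2})$ expected iterations, provided that the equilibrium is near the centre of the search space. The known analyses add a vanishing perturbation to the payoff, whose only effect is to break ties. This paper asks whether that perturbation matters, and shows that it determines the order of the runtime.

Suppose that ties leading towards the equilibrium are accepted with probability $p$, and ties leading away from it with probability $q$. Put $D=2-p+q$. For a central equilibrium, the expected runtime is $\Theta(n)$ if $D<2$, $n\ln n+O(n)$ if $D=2$, and $\Theta(n^{D/2})$ if $D>2$. We obtain the corresponding results for all interior equilibria, and the limit distribution in each regime. The perturbed benchmark has $D=1$, while the original benchmark is exactly critical. For the perturbed benchmark we also prove matching upper and lower tail bounds, and we settle a conjecture of Lehre and Lin on arbitrary positions of the equilibrium.

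## 1 Introduction

Drift analysis estimates the runtime of a randomised algorithm from the expected one-step change of a potential function. It is hard to apply to competitive coevolutionary algorithms, because they often circle around a solution instead of moving straight towards it. A basic example is Randomised Local Search with Pairwise Dominance (RLS-PD) on BILINEAR.

This benchmark exists in two versions. Lehre [2024] defined the original one. Hevia Fajardo et al. [2023] added terms of size at most $1/n$ to simplify the analysis. Lehre and Lin [2024] adopted the modified version, citing empirical evidence that RLS-PD behaves similarly on both.

The added terms matter only when parent and offspring tie, which happens $O(1)$ times in expectation per turn around the equilibrium. Can such rare decisions change the runtime? We show that they can change it by a polynomial factor. They also decide whether the runtime is concentrated.

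### 1.1 Related Works

Hevia Fajardo et al. [2023] proved the $O(n^{3/2})$ bound for the modified benchmark, and Lehre and Lin [2024] added an exponential upper tail. To our knowledge, no tight bound or limit law was known for either version.

Several of our ideas come from other areas. The duality gap decays exponentially under continuous-time best-response dynamics [Harris, 1998; Hofbauer and Sorin, 2006], and we use it as our potential. Correcting a potential to average out a fast variable is the perturbed test function method [Kushner, 1984].

It is also known that the behaviour of a critical planar walk on the axes can decide its recurrence. MacPhee and Menshikov [2003] showed this for walks arising from polling systems. Closest in spirit is the simple harmonic urn of Crane et al. [2011], a different revolving walk, whose Bessel dimension depends on the number of balls discarded at the axes. Those works classify infinite chains. Here the chain is finite and has a restoring drift, and we need estimates that are uniform from distance $1$ to distance $n$. The underlying diffusion is a radial Ornstein–Uhlenbeck process, whose hitting times are classical [Göing-Jaeschke and Yor, 2003].

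### 1.2 Our Contributions

We prove a drift lemma that averages over the cycles of RLS-PD, and draw four consequences from it.

- The expected runtime has a phase transition in the tie rule, and every exponent in $[1,3/2]$ occurs (Theorem 1). The exponent $3/2$ is the worst case over all small perturbations that preserve the equilibria (Theorem 2).
- The runtime has an explicit limit law in each regime (Theorem 3).
- On the modified benchmark, the runtime is $O(n\log n)$ for every position of the equilibrium. For interior positions, we determine the tail up to a constant factor at all times $t\ge n$ (Theorem 4).
- The long-run fraction of time spent at the equilibrium is $\Theta(n^{-D/2})$ (Corollary 2).

All proofs are in the appendix.

## 2 Preliminaries

Let $n\ge2$ and $\alpha,\beta\in[0,1]$, with $\alpha n$ and $\beta n$ integers. For $x,y\in\{0,1\}^n$, put $u=|x|_1-\beta n$ and $v=|y|_1-\alpha n$.

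**Definition 1 (BILINEAR).** The *original* and *modified* payoffs are
$$g_0=|y|_1(|x|_1-\beta n)-\alpha n|x|_1=uv-\alpha\beta n^2,$$
$$g_1=g_0+\frac{\max\{v^2,1\}-\max\{u^2,1\}}{n^3}.$$
The target is the set of Nash equilibria $\mathrm{OPT}=\{u=v=0\}$.

In each iteration, RLS-PD flips one of the $2n$ bits of $(x,y)$, chosen uniformly. It accepts the offspring $(x',y')$ if $g(x',y)\ge g(x',y')\ge g(x,y')$. Thus a flip in $x$ is accepted if it does not decrease $g$, and a flip in $y$ is accepted if it does not increase $g$.

**Definition 2 (Tie rule).** A flip is a *tie* if it leaves $g_0$ unchanged. Under the rule $(p,q)\in[0,1]^2$, flips from a point outside OPT are handled as follows.

1. A flip that is not a tie is handled as by RLS-PD on $g_0$.
2. A tie that enters OPT is accepted.
3. Any other tie is accepted with probability $p$ if it decreases $|u|+|v|$, and with probability $q$ if it increases $|u|+|v|$.

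The *dimension* of the rule is $D=2-p+q\in[1,3]$.

RLS-PD on $g_1$ follows the rule $(1,0)$, so $D=1$. On $g_0$ it follows the rule $(1,1)$, so $D=2$. More generally, $D=2$ for every rule with $p=q$.

Write $Z_t=(u_t,v_t)$ for the resulting Markov chain, $T=\min\{t:Z_t=0\}$ for the runtime, and $h(z)=\mathrm E(T\mid Z_0=z)$. Except in Corollary 2, the chain is stopped at time $T$.

Except in Theorem 4(a), we fix $\eta>0$ and assume that $\alpha,\beta\in[\eta,1-\eta]$ and that $n$ is large. The parameters $\alpha,\beta$ may depend on $n$, while $p,q$ are fixed. Unless indicated otherwise, constants depend only on $\eta,p,q$. We put
$$\kappa=\alpha(1-\alpha)\beta(1-\beta),\qquad \xi(r)=\frac{r^2}{4\kappa n}.$$

### 2.1 Previous Works and Discussion

Lehre and Lin [2024] consider $g_1$ with $|\alpha-\frac12|\le A/\sqrt n$ and $|\beta-\frac12|\le B/\sqrt n$, for constants with $3(A+B)^2<1/2$. They give the bound $\Pr(T>2rn^{3/2})\le e^{-\Omega(r)}$, and conjecture an extension to all $\alpha,\beta\in[0,1]$.

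Their analysis rests on a drift estimate of Hevia Fajardo et al. [2023] for the Manhattan distance $|u|+|v|$. At $\alpha=\beta=1/2$, that estimate is multiplicative and already implies a bound of $O(n\log n)$. Away from the centre, the drift of the Manhattan distance can change sign along a cycle. Our first step is to remove this oscillation.

## 3 An Averaging Method for Cyclic Drift

### 3.1 The Duality Gap as a Potential

Writing $s^+$ and $s^-$ for positive and negative parts, define
$$V=\alpha u^++(1-\alpha)u^-+(1-\beta)v^++\beta v^-,\qquad V_t=V(Z_t).$$
Then $nV=\max_{x'}g_0(x',y)-\min_{y'}g_0(x,y')$ is the duality gap.

Take indices modulo $4$, and put
$$(e_0,e_1,e_2,e_3)=\big((0,1),(1,0),(0,-1),(-1,0)\big),$$
$$(a_0,a_1,a_2,a_3)=(1-\beta,\ \alpha,\ \beta,\ 1-\alpha),\qquad b_i=a_{i+1}.$$
The sectors $Q_i=\{ke_i+me_{i+1}:k\ge1,\ m\ge0\}$ partition the nonzero states. Let $H_i\subset Q_i$ be the half-axis $m=0$. Within $Q_i$, we use the coordinates $(k,m)$ and write $a=a_i$, $b=b_i$. Then
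$$V=ak+bm\quad\text{on }Q_i\cup H_{i+1}.$$

Call twice a transition probability a *rate*. Counting the bits that can be flipped gives the following complete list of moves from $Q_i$.

| Move | Change in $V$ | Rate |
|---|---|---|
| $m\to m+1$ | $+b$ | $a-m/n$ |
| $k\to k-1$ | $-a$ | $b+k/n$, multiplied by $p$ if $m=0$ and $k\ge2$ |
| $k\to k+1$ | $+a$ | $q(1-b-k/n)$ if $m=0$, and $0$ otherwise |

The chain therefore turns clockwise, and $V$ changes by at most $1$ per step. Since $k\le(1-b)n$ and $m\le an$, we have $V\le n$. At nonzero states, $V\ge\eta$. We also have
$$\sum_i a_i=\sum_i b_i=2,\qquad \sum_i\frac1{a_ib_i}=\frac1\kappa.\tag{1}$$

Let $LF(z)=2\,\mathrm E(F(Z_1)-F(z)\mid Z_0=z)$. For the rule $(1,0)$, the table gives the exact identity
$$LV=b(a-m/n)-a(b+k/n)=-V/n.\tag{2}$$

The next lemma deals with states close to the origin.

**Lemma 1.** *For each constant $K$ there are $c_K>0$ and $\ell_K\in\mathbb N$ such that, from any state with $0<V\le K$, each of the following has probability at least $c_K$:*

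1. *the origin is reached within $\ell_K$ steps;*
2. *the set $\{V>K\}$ is reached before the origin.*

*From any start, the expected number of times $t<T$ with $V_t\le K$ is at most $\ell_K/c_K$.*

### 3.2 Ties Act as a Bessel Drift

Informally, one turn at level $V\ll n$ takes about $2V/\kappa$ iterations and adds about $4V$ to the variance of $V$. Compared with the rule $(1,0)$, the ties of one turn increase $V$ by about $2(D-1)$. This suggests comparing $L$ with the operator
$$\mathcal Af(r)=2\kappa\Big(f''(r)+\frac{D-1}{r}f'(r)\Big)-\frac rn f'(r).$$

Call a positive function $w\in C^3(0,\infty)$ *regular* if $|w^{(j)}(r)|\le C_0r^{-j}w(r)$ for $j=1,2,3$. Such a function varies by a bounded factor on $[r/2,2r]$. For fixed real $s,s'$, the functions $r^s(c+r^2)^{s'}$ are regular uniformly in $c\ge0$. Hence so are their positive mixtures over $c$.

**Lemma 2 (Averaging).** *Let $w=|f'|$ be regular. There are functions $F_+,F_-$ on the nonzero states with $F_\pm=f(V)+O(w(V))$ such that, whenever $V\ge4$,*
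$$\pm\big(LF_\pm-\mathcal Af(V)\big)\le Cw(V)\big(V^{-2}+n^{-1}\big).$$
*On each half-axis, for $V\ge4$, they also satisfy*
$$F_\pm(k+1,0)-F_\pm(k,0)=af'(V)+O(w(V)/V).$$
*The constants depend only on $\eta$ and $C_0$.*

To estimate hitting times, we apply the lemma with $f'$ equal to
$$W(r)=\frac{r^{1-D}e^{\xi(r)}}{\kappa}\int_r^\infty s^{D-1}e^{-\xi(s)}\,ds=\frac{2n}{r}\int_0^\infty\Big(1+\frac{s}{\xi(r)}\Big)^{D/2-1}e^{-s}\,ds.\tag{3}$$

**Lemma 3.** *Let $\tau_K=\min\{t:V_t\le K\}$. There is a constant $K_0$ such that, uniformly in $K\ge K_0$ and in starts with $V_0>K$,*
$$\mathrm E(\tau_K)=\int_K^{V_0}W(r)\,dr+O\Big(W(K)+\int_K^{V_0}\frac{W(r)}r\,dr\Big).$$

## 4 Applications to RLS-PD on BILINEAR

When $D<2$, let $G$ be a Gamma random variable with shape $\nu=1-D/2$ and scale $1$. For $D=1$, it has the law of $N^2/2$ with $N$ standard normal.

### 4.1 The Tie Rule Sets the Runtime Exponent

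**Theorem 1.** *Uniformly over starts outside OPT,*
$$\mathrm E(T)=\begin{cases}n\,\mathrm E\ln\big(1+\xi(V_0)/G\big)+O(n^{D/2}\ln n)&\text{if }D<2,\\[2pt] 2n\ln V_0+O(n)&\text{if }D=2,\\[2pt] \Theta(n^{D/2})&\text{if }D>2.\end{cases}$$
*For every $D\in[1,3]$, the expected runtime from a neighbour of OPT is $\Theta(n^{D/2})$.*

**Corollary 1.** *Under uniform initialisation, the expected runtime is as follows.*

| | $D<2$ | $D=2$ | $D>2$ |
|---|---|---|---|
| $\alpha,\beta=\frac12\pm O(n^{-1/2})$ | $\Theta(n)$ | $n\ln n+O(n)$ | $\Theta(n^{D/2})$ |
| $(\alpha,\beta)$ bounded away from $(\frac12,\frac12)$ | $n\ln n+O(n)$ | $2n\ln n+O(n)$ | $\Theta(n^{D/2})$ |

In the setting of the earlier $O(n^{3/2})$ bounds, the true expected runtime is therefore linear. Removing the perturbation makes it $n\ln n+O(n)$. The order $n^{3/2}$ turns out to be the worst case over perturbations.

**Theorem 2.** *Let $g$ be any payoff on $\{0,1\}^n\times\{0,1\}^n$ such that $|g-g_0|<1/2$ and every point of OPT is a Nash equilibrium of $g$. Then RLS-PD on $g$ reaches OPT in expected time $O(n^{3/2})$. For some such payoff with $|g-g_0|=O(n^{-2})$, the expected time is $\Theta(n^{3/2})$ from every start outside OPT.*

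### 4.2 The Tie Rule Decides Whether the Runtime Concentrates

**Theorem 3.** *Take a sequence of deterministic starts outside OPT, and let $\xi_n=\xi(V_0)$. The following limits hold in distribution.*

*(a) Let $D<2$. If $\xi_n\to\xi_*<\infty$, then $T/n\to\ln(1+\xi_*/G)$. If $\xi_n\to\infty$, then $T/n-\ln\xi_n\to-\ln G$.*

*(b) If $D=2$ and $V_0\ge n^{1/2-o(1)}$, then*
$$\frac{T-n\ln(1+\xi_n)}{n\ln n}\to\mathrm{Exp}(1).$$

*(c) If $D>2$ and $V_0\to\infty$, then $T/\mathrm E(T)\to\mathrm{Exp}(1)$.*

For example, take a fixed off-centre equilibrium and uniform initialisation. On the modified benchmark, $T/(n\ln n)\to1$. On the original benchmark, $T/(n\ln n)\to1+\mathrm{Exp}(1)$, so the fluctuations have the same order as the mean.

### 4.3 RLS-PD Solves the Modified Benchmark for All $\alpha,\beta$

**Theorem 4.** *Consider RLS-PD on $g_1$ from any fixed start outside OPT, and let $t\in\mathbb N$.*

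*(a) For all $n\ge2$ and all $\alpha,\beta\in[0,1]$ with $\alpha n,\beta n$ integers,*
$$\Pr(T>2t)\le(n^2+n)e^{-t/(2n)}.$$

*(b) For $\alpha,\beta\in[\eta,1-\eta]$, uniformly in the start and in $t\ge n$,*
$$\Pr(T>t)=\Theta\Big(\min\Big\{1,\ \frac{V_0}{\sqrt n}\Big(1-\frac1{2n}\Big)^t\Big\}\Big).$$

Part (a) proves the conjectured extension of the runtime bound of Lehre and Lin [2024], with $n\log n$ in place of $n^{3/2}$.

### 4.4 Forgetting Depends on the Tie Rule

On both versions of BILINEAR, every flip out of OPT is accepted, so the algorithm repeatedly loses and regains the equilibrium.

**Corollary 2.** *Under the rule $(p,q)$, suppose that all flips out of OPT are accepted. Then the long-run fraction of iterations spent in OPT is almost surely $\Theta(n^{-D/2})$. In particular, it is $\Theta(n^{-1/2})$ on $g_1$ and $\Theta(n^{-1})$ on $g_0$.*

## 5 Comparison with Experiments

We ran no new simulations. The table compares the runtime statistics reported by Lehre and Lin [2024] for $n=1000$ with our asymptotics for $D=2$. Here $\bar T$ is the mean, and the last three columns give frequencies or limiting probabilities.

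| | $\bar T$ | $T\le\bar T$ | $T\le2\bar T$ | $T\le4\bar T$ |
|---|---|---|---|---|
| Reported, central | 7029 | 0.633 | 0.845 | 0.983 |
| $n\ln n\cdot\mathrm{Exp}(1)$ | 6908 | 0.632 | 0.865 | 0.982 |
| Reported, four off-centre cases | 12273–12738 | 0.604–0.641 | 0.935–0.950 | 0.997–0.998 |
| $n\ln n\cdot(1+\mathrm{Exp}(1))$ | 13816 | 0.632 | 0.950 | 0.999 |

The data fit the critical laws, but they do not fit RLS-PD on $g_1$. For $\alpha=\beta=1/2$, identity (2) and Markov's inequality give $\Pr(T>t)\le\sqrt n\,e^{-t/(2n)}$ on $g_1$. At twice the reported mean this is below $0.03$, whereas the reported frequency over 1000 runs is $0.155$.

This suggests that the simulated process treats ties as the original benchmark does. We have not seen the implementation, and its description also mentions a mutation rate, so other explanations are possible.

## 6 Conclusion

The order of the runtime of RLS-PD on BILINEAR, its limit law and the frequency of visits to the equilibrium are all governed by $D=2-p+q$. The original benchmark lies at the phase transition, so arbitrarily small payoff perturbations can make it asymptotically easier or polynomially harder.

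We have not determined the leading constant for $D>2$. It would also be interesting to identify the analogue of $D$ under standard bit mutation, where the search can jump over an axis without meeting a tie.

## References

- E. Crane, N. Georgiou, S. Volkov, A. R. Wade and R. J. Waters. The simple harmonic urn. *Annals of Probability* 39, 2119–2177, 2011.
- A. Göing-Jaeschke and M. Yor. A survey and some generalizations of Bessel processes. *Bernoulli* 9, 2003.
- C. Harris. On the rate of convergence of continuous-time fictitious play. *Games and Economic Behavior* 22, 1998.
- M. Hevia Fajardo, P. K. Lehre and S. Lin. Runtime analysis of a co-evolutionary algorithm: overcoming negative drift in maximin-optimisation. *FOGA*, 73–83, 2023.
- J. Hofbauer and S. Sorin. Best response dynamics for continuous zero-sum games. *Discrete and Continuous Dynamical Systems B* 6, 2006.
- H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.
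- P. K. Lehre. Runtime analysis of competitive co-evolutionary algorithms for maximin optimisation of a bilinear function. *Algorithmica*, 2024. arXiv:2206.15238.
- P. K. Lehre and S. Lin. Concentration tail-bound analysis of coevolutionary and bandit learning algorithms. *IJCAI*, 2024. arXiv:2405.04480.
- I. M. MacPhee and M. V. Menshikov. Critical random walks on two-dimensional complexes with applications to polling systems. *Annals of Applied Probability* 13, 2003.

## A Omitted Proofs

### A.1 Proof of Lemma 1

From $(k,m)$ with $m\ge1$, decreasing $k$ repeatedly leads to the next half-axis. From a half-axis point $(k,0)$, move to $(k,1)$ and then decrease $k$ to $0$. This ends at a neighbour of the origin, and the step from there into the origin is accepted.

If $V\le K$, this path has bounded length, and each of its steps has probability at least $\eta/2$. This proves claim 1. The path has positive probability from every state, so $h$ is finite. It uses no tie except in its last step.

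For claim 2, increase $m$ a bounded number of times. For large $n$, each of these steps has probability at least $\eta/4$.

Finally, cover the visits to $\{0<V\le K\}$ by disjoint blocks of $\ell_K$ steps, each starting at the first visit not yet covered. Each block ends the run with conditional probability at least $c_K$. The expected number of blocks is therefore at most $1/c_K$. ∎

### A.2 Proof of Lemma 2

All drifts below are evaluated at a state of $Q_i$ with $V\ge4$. Every move from such a state ends in $Q_i\cup H_{i+1}$. Let $I$ be the indicator of $m=0$, and put
$$d_i=(1-p)b_i+q(1-b_i),\qquad \sigma_i=a_ib_i(a_i+b_i).$$
By (1), $\sum_id_i=2(D-1)$. The table of rates gives
$$LV=-\frac Vn+ad_iI+O\Big(\frac{IV}n\Big),\qquad 2\,\mathrm E(V_1-V_0)^2=\sigma_i+O\Big(\frac Vn+I\Big).\tag{4}$$

**Step 1: an angle.** On $Q_i\cup H_{i+1}$, let $\theta=bm/V$. It equals $0$ on $H_i$ and $1$ on $H_{i+1}$. Its increments are $O(1/V)$, and moves along $H_i$ do not change it. Since $k,m=O(V)$,
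$$L\theta=\Big(a-\frac mn\Big)\frac{abk}{V(V+b)}+\Big(b+\frac kn\Big)\frac{abm}{V(V-a)}=\frac{ab}V+O(V^{-2}).$$

**Step 2: correctors.** Let $\gamma_i,j_i$ be bounded numbers with $\sum_i\big(j_i+\gamma_i/(a_ib_i)\big)=0$. Set $c_0=0$ and $c_{i+1}=c_i+j_i+\gamma_i/(a_ib_i)$, which is consistent modulo $4$. Define
$$\chi=c_i+j_i\mathbf 1_{\{m\ge1\}}+\frac{\gamma_i}{a_ib_i}\,\theta\quad\text{on }Q_i.$$
On $H_{i+1}$ the same formula gives $c_{i+1}$, which is the value of $\chi$ there. Hence $\chi$ is bounded, is constant on each half-axis, has increments $O(1/V+I)$, and satisfies
$$L\chi=\gamma_i/V+aj_iI+O(V^{-2}).\tag{5}$$
By (1), the following three choices are admissible.

| Corrector | $\gamma_i$ | $j_i$ |
|---|---|---|
| $\chi_1$ | $2\kappa(D-1)$ | $-d_i$ |
| $\chi_2$ | $2\kappa-\sigma_i/2$ | $0$ |
| $\chi_3$ | $-4\kappa$ | $1$ |

**Step 3: averaging.** Put
$$F=f(V)+f'(V)\chi_1+Vf''(V)\chi_2,$$
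$$\phi(r)=w(r)\Big(\frac1r+\frac rn\Big),\qquad R=\phi(V)\Big(\frac1V+I\Big).$$
Taylor's formula and (4) give
$$Lf(V)=f'(V)\Big(-\frac Vn+ad_iI\Big)+\frac{\sigma_i}2f''(V)+O(R).$$

Let $\omega(r)$ be $f'(r)$ or $rf''(r)$. Regularity gives $|\omega^{(j)}|=O(w/r^j)$ for $j=0,1,2$, so $L\omega(V)=O(R)$ by (4). The product of an increment of $\omega(V)$ and an increment of a corrector is $O\big((w/V)(1/V+I)\big)=O(R)$. Therefore
$$L\big(\omega(V)\chi\big)=\omega(V)L\chi+O(R).$$
After inserting (5), the terms containing $d_i$ and $\sigma_i$ cancel. We obtain $LF=\mathcal Af(V)+O(R)$.

**Step 4: the error on the axes.** Since $|\phi'|=O(\phi/r)$, equation (5) gives
$$L\big(\phi(V)\chi_3\big)=\phi(V)\big(aI+O(1/V)\big).$$
Set $F_\pm=F\mp C_1\phi(V)\chi_3$. For a large enough constant $C_1$, the term $C_1a\phi I$ dominates the part of $O(R)$ that contains $I$. Thus
$$\pm\big(LF_\pm-\mathcal Af(V)\big)\le C\phi(V)/V=Cw(V)(V^{-2}+n^{-1}).$$

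On $[\eta,n]$ we have $\phi=O(w)$, so $F_\pm=f(V)+O(w(V))$. On a half-axis the correctors are constant, and their coefficients have derivative $O(w/r)$. This gives the last assertion. ∎

### A.3 Proof of Lemma 3

The second formula in (3) shows that $W$ and $W/r$ are regular, that $-2\le rW'/W\le0$, and that
$$W(r)=\Theta(n^{D/2}r^{1-D})\ \text{ for }r\le\sqrt n,\qquad W(r)=\Theta(n/r)\ \text{ for }r\ge\sqrt n.\tag{6}$$
Let $\psi'=W$ and $\tilde\psi'=W/r$. The first formula in (3) gives
$$\mathcal A\psi=-2,\qquad \mathcal A\tilde\psi=-\frac2r-\frac{2\kappa W}{r^2}\le-2\kappa\,\delta(r),\qquad\text{where }\delta(r)=\frac1r+\frac{W(r)}{r^2}.$$
By (6), $W(r)(r^{-2}+n^{-1})=O(\delta(r))$.

Let $F_\pm$ and $\tilde F_\pm$ be the functions that Lemma 2 assigns to $\psi$ and $\tilde\psi$. If $K_0$ is large enough, then for $V\ge K_0$,
$$\pm(LF_\pm+2)\le C\delta(V),\qquad L\tilde F_+\le-2\kappa\delta(V)+\frac{C\delta(V)}V\le-\kappa\delta(V).$$
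Hence the functions $\Psi_\pm=F_\pm\pm(C/\kappa)\tilde F_+$ satisfy $L\Psi_+\le-2\le L\Psi_-$ there. Optional stopping gives
$$\Psi_-(Z_0)-\mathrm E\Psi_-(Z_{\tau_K})\le\mathrm E(\tau_K)\le\Psi_+(Z_0)-\mathrm E\Psi_+(Z_{\tau_K}).$$
The claim follows because $\Psi_\pm=\psi(V)\pm(C/\kappa)\tilde\psi(V)+O(W(V))$, the function $W$ is decreasing, and $K-1<V_{\tau_K}\le K$. ∎

### A.4 Proof of Theorem 1

Let $K=K_0$ and $M=\max\{h(z):V(z)\le K\}$. Run the chain for $\ell_K$ steps from a maximiser. With probability at least $c_K$, it reaches the origin. Otherwise $V\le K+\ell_K$, and by Lemma 3 the chain is back in $\{V\le K\}$ after $O(n^{D/2})$ expected steps. Thus
$$M\le\ell_K+(1-c_K)\big(O(n^{D/2})+M\big),$$
so $M=O(n^{D/2})$. For $V(z)>K_0$, Lemma 3 now gives
$$h(z)=\int_{K_0}^{V(z)}W(r)\,dr+O\Big(n^{D/2}+\int_{K_0}^{V(z)}\frac{W(r)}r\,dr\Big).\tag{7}$$
By (6), the error is $O(n^{D/2})$ if $D>1$, and $O(\sqrt n\ln n)$ if $D=1$.

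For a lower bound, let $K$ be a sufficiently large constant and let $V(z)\ge2K$. Lemma 3 and $W(2K)\ge W(K)/4$ give
$$h(z)\ge\Big(1-\frac CK\Big)\int_K^{V(z)}W-CW(K)\ge\Big(\frac K8-C\Big)W(K)=\Omega(n^{D/2}).$$
Claim 2 of Lemma 1 extends this bound to every $z\ne0$. Together with the bound on $M$, it proves the statement about neighbours of OPT. It also proves the theorem for $V_0\le K_0$, where the stated main terms are $O(n^{D/2})$.

It remains to evaluate the integral in (7).

- If $D>2$, it is $O(n^{D/2}+n\ln n)=O(n^{D/2})$ by (6).
- If $D=2$, then $W(r)=2n/r$, and it equals $2n\ln V(z)+O(n)$.
- If $D<2$, then $\int_0^{K_0}W=O(n^{D/2})$. Since $\mathrm E e^{-sG}=(1+s)^{-\nu}$,
$$\frac d{dr}\,n\,\mathrm E\ln\Big(1+\frac{\xi(r)}G\Big)=\frac{2n\xi}r\,\mathrm E\frac1{G+\xi}=\frac{2n\xi}r\int_0^\infty e^{-\xi s}(1+s)^{-\nu}ds=W(r).$$
Hence $\int_0^rW=n\,\mathrm E\ln(1+\xi(r)/G)$. ∎

### A.5 Proof of Corollary 1

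Under uniform initialisation, each value of $Z_0$ has probability $O(1/n)$. Hence $\Pr(V_0=0)=O(1/n)$ and $\Pr(0<V_0\le r)=O(r^2/n)$.

In the central case, we also have $\mathrm E\,\xi(V_0)=O(1)$. It follows that $\xi(V_0)=\Omega(1)$ with constant probability, and that $\mathrm E\big(|\ln\xi(V_0)|;V_0>0\big)=O(1)$. In the off-centre case, Chernoff's bound gives $V_0=\Theta(n)$ with probability $1-e^{-\Omega(n)}$.

Now average Theorem 1 over the start, using $|\ln(1+\xi/G)-\ln(1+\xi)|\le|\ln G|$. ∎

### A.6 Proof of Theorem 2

A flip that is not a tie changes $g_0$ by a nonzero integer, so it is decided in the same way under $g$. A flip into OPT is accepted because its endpoint is a Nash equilibrium. Only the other moves along the half-axes depend on $g$.

Take $\Psi_+$ from Section A.3 for the rule $(0,1)$. By the last assertion of Lemma 2,
$$\Psi_+(k+1,0)-\Psi_+(k,0)=aW(V)\big(1+O(1/V)\big),$$
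which is positive once $V$ exceeds a constant. Beyond a constant level $K$, the conditional drift of $\Psi_+$ is therefore largest when all outward ties are accepted and all inward ties are rejected.

Consequently, the upper bound of Lemma 3 with $D=3$ holds for RLS-PD on $g$ at this level $K$. Claim 1 of Lemma 1 also holds, since its path uses only the tie into OPT. The upper-bound argument of Section A.4, with the maximum taken over pairs $(x,y)$, gives $O(n^{3/2})$.

For tightness, let $\lambda(0)=n+1$ and $\lambda(s)=|s|$ for $s\ne0$, and take
$$g=g_0+\frac{\lambda(u)-\lambda(v)}{n^3}.$$
Every point of OPT is a Nash equilibrium of $g$, and RLS-PD follows the rule $(0,1)$. Theorem 1 applies with $D=3$. ∎

### A.7 Proof of Theorem 3(a)

If $\xi_n\to0$, then $\mathrm E(T)=o(n)$ by Theorem 1. Otherwise $V_0>n^{2/5}$ for large $n$. Put $\tau=\tau_{n^{2/5}}$. Theorem 1 gives $\mathrm E(T-\tau)=o(n)$, so it suffices to treat $\tau$.

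For $\lambda>0$, define
$$\varphi(\xi)=\mathrm E(1+\xi/G)^{-\lambda}=\frac1{\Gamma(\nu)}\int_0^\infty e^{-s}s^{\lambda+\nu-1}(s+\xi)^{-\lambda}\,ds.$$
The operator $\xi\partial_\xi^2+(D/2-\xi)\partial_\xi-\lambda$ maps the integrand to
$$\lambda\,\partial_s\big(e^{-s}s^{\lambda+\nu}(s+\xi)^{-\lambda-1}\big),$$
which integrates to zero. Hence $f_\lambda(r)=\varphi(\xi(r))$ satisfies
$$\mathcal Af_\lambda=\frac2n\big(\xi\varphi''+(D/2-\xi)\varphi'\big)=\frac{2\lambda}nf_\lambda.$$

The function $-f_\lambda'$ is a positive mixture of the functions $r(c+r^2)^{-\lambda-1}$, so it is regular. It is also at most $2\lambda f_\lambda/r$. Lemma 2 therefore gives functions $F_\pm=f_\lambda(V)(1+O(1/V))$ whose drift error on $\{V>n^{2/5}\}$ is $O(n^{-6/5}f_\lambda(V))$.

Consequently, for some $\varepsilon=O(n^{-1/5})$ and up to time $\tau$,

- $e^{-(\lambda+\varepsilon)t/n}F_+(Z_t)$ is a bounded supermartingale, and
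- $e^{-(\lambda-\varepsilon)t/n}F_-(Z_t)$ is a bounded submartingale.

Also $F_\pm(Z_\tau)=1+o(1)$, since $\xi(n^{2/5})\to0$. These estimates are uniform for $\lambda$ in compact subsets of $(0,\infty)$. Optional stopping, with $\lambda\mp\varepsilon$ in place of $\lambda$, gives
$$(1-o(1))f_{\lambda+\varepsilon}(V_0)\le\mathrm E e^{-\lambda\tau/n}\le(1+o(1))f_{\lambda-\varepsilon}(V_0).$$

If $\xi_n\to\xi_*<\infty$, all moments of $e^{-\tau/n}$ thus converge to those of $(1+\xi_*/G)^{-1}$. If $\xi_n\to\infty$, then $\xi_n^\varepsilon\to1$ because $\xi_n=O(n)$. Dominated convergence gives $\xi_n^\lambda f_{\lambda\pm\varepsilon}(V_0)\to\mathrm E G^\lambda$, so all moments of $\xi_ne^{-\tau/n}$ converge to those of $G$. Both limits are positive random variables determined by their moments. Taking logarithms completes the proof. ∎

### A.8 Proof of Theorem 3(b)

Parts (b) and (c) use the following criterion.

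**Lemma 4.** *Let $t_0=t_0(n)\ge0$ be an integer, and let $\mu=\mu(n)\to\infty$. Suppose that $\mathrm E(T-t_0)^+\sim\mu$ and that, for every fixed $A$,*
$$\sum_{t_0\le t\le t_0+A\mu}\mathrm E\big(|h(Z_t)/\mu-1|;\ T>t\big)=o(\mu).\tag{8}$$
*Then $(T-t_0)/\mu\to\mathrm{Exp}(1)$ in distribution.*

*Proof.* Let $J_t=\mathrm E(T-t)^+/\mu=\mathrm E(h(Z_t)/\mu;\ T>t)$. Then $J_{t+1}=J_t-\Pr(T>t)/\mu$. Thus $J_{t+1}$ differs from $(1-1/\mu)J_t$ by at most $1/\mu$ times the summand in (8). Iterating from $J_{t_0}\to1$ gives
$$\int_s^\infty\Pr(T-t_0>r\mu)\,dr\to e^{-s}\quad\text{for every }s\ge0.$$
The integrands are monotone, so difference quotients give $\Pr(T-t_0>s\mu)\to e^{-s}$ for every $s>0$. ∎

Now let $D=2$, $\mu=n\ln n$ and $t_0=\lceil n\ln(1+\xi_n)\rceil$. We extend the functions of Lemma 2 by $F_\pm(0)=0$.

First take $f(r)=r^2$, for which $\mathcal Af=8\kappa-2r^2/n$. Then $F_+=V^2+O(V)$, and $LF_+\le-2F_+/n+C$ at all states. Iteration gives $\mathrm EV_t^2\le C(V_0^2e^{-t/n}+n)$. Hence
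$$\mathrm EV_t=O(\sqrt n)\quad\text{for }t\ge t_0.\tag{9}$$

Next take $f(r)=r$. Then $F_-=V+O(1)$. For a suitable constant $K$, at all nonzero states,
$$LF_-\ge\frac\kappa V-\frac{CV}n-C\,\mathbf 1_{\{V\le K\}}.$$
Summing over time and using (9) and Lemma 1, we obtain, for fixed $A$,
$$\sum_{t_0\le t\le t_0+A\mu}\mathrm E(1/V_t;\ T>t)=O(\sqrt n+\mu/\sqrt n)=O(\mu/\sqrt n).\tag{10}$$

By Theorem 1, $h=\mu+2n\ln(V/\sqrt n)+O(n)$ at nonzero states. Therefore
$$\Big|\frac h\mu-1\Big|\le\frac C{\ln n}\Big(\frac V{\sqrt n}+\frac{\sqrt n}V\Big),$$
and (9) and (10) imply (8).

The same formula for $h$ and (9) give $\mathrm E(T-t_0)^+\le\mu+O(n)$. Conversely,
$$\mathrm E(T-t_0)^+\ge h(Z_0)-t_0=n\ln\frac{V_0^2}{1+\xi_n}+O(n)=(1-o(1))\mu.$$
Lemma 4 completes the proof. ∎

### A.9 Proof of Theorem 3(c)

It suffices to show that every subsequence has a further subsequence along which the claim holds. By Theorem 1 and a diagonal argument, we may assume that $\alpha$ and $\beta$ converge, and that $n^{-D/2}h\to\bar h$ pointwise on $\mathbb Z^2$. The limit $\bar h$ is bounded, vanishes at $0$, and is bounded away from zero elsewhere.

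Let $\bar Z$ be the chain on $\mathbb Z^2$ with the limiting rates, in which the terms $k/n$ and $m/n$ are absent. Since $Lh=-2$ away from $0$, the process $\bar h(\bar Z_t)$ is a bounded martingale. We use a standard planar circuit argument to show that $\bar h$ has a limit at infinity.

**Step 1: escape.** Lemma 1 also holds for $\bar Z$. So almost surely $\bar Z$ is either absorbed at $0$ or escapes to infinity. Start it at a nonzero state. Escape then has positive probability, since $\bar h$ is positive at the start and vanishes at $0$. Each sector is left in finite time, so an escaping path makes infinitely many turns.

**Step 2: circuits.** Consider the crossing of a sector from $(k,0)$. The time spent on the half-axis is dominated by a geometric variable. Hence the chain leaves the half-axis to a point $(k',1)$ with $k'-k$ tight as $k\to\infty$. It reaches the next half-axis with
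$$m=1+Y_1+\dots+Y_{k'},$$
where the $Y_l$ are independent geometric variables with mean $a/b$ and variance $a(a+b)/b^2$. By the central limit theorem, the change in $V$ divided by $\sqrt V$ converges to a centred normal variable of variance $a+b$. By the strong Markov property, successive crossings give independent limits.

Let $k_j$ be the position on $H_0$ at the $j$-th entrance from $Q_3$ into $Q_0$. As $k_j\to\infty$, the conditional probability of the event
$$k_{j+1}>\max\{k_j,k_{j+2}\}$$
tends to $1/4$. By the conditional Borel–Cantelli lemma, applied to even $j$, this event occurs infinitely often almost surely on escape.

Suppose that it occurs for $j$. The clockwise polar angle never decreases, so in polar coordinates each of the two turns is a path across the strip $[0,2\pi]\times(0,\infty)$. The first runs from height $k_j$ to height $k_{j+1}$. The second starts above it, at $k_{j+1}$, and ends below it, at $k_{j+2}$. The two paths must meet, and as lattice paths they meet at a vertex. The trajectory between the two visits to that vertex is a closed path that winds once around the origin.

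**Step 3: the limit at infinity.** Fix one escaping trajectory that has infinitely many such circuits and along which $\bar h$ converges, say to $\bar c>0$. It provides deterministic circuits $\Gamma_1,\Gamma_2,\dots$ that tend to infinity, with $\sup_{\Gamma_j}|\bar h-\bar c|\to0$.

Suppose that $V(z)>\max_{\Gamma_j}V$, and choose $j'>j$ with $\min_{\Gamma_{j'}}V>V(z)$. Then $\Gamma_j$ separates $z$ from the origin, and $\Gamma_{j'}$ separates $z$ from infinity. The chain started at $z$ therefore hits $\Gamma_j\cup\Gamma_{j'}$ almost surely. Optional stopping shows that $\bar h(z)\to\bar c$ as $V(z)\to\infty$.

**Step 4: finite $n$.** For fixed $K\ge K_0$ and a start $z$ with $V(z)>K$, we have $h(z)=\mathrm E(\tau_K)+\mathrm Eh(Z_{\tau_K})$. Lemma 3 and (6) give
$$\mathrm E(\tau_K)=O(n^{D/2}K^{2-D}+n\ln n).$$
The point $Z_{\tau_K}$ lies in a fixed finite set and has $V>K-1$. Hence
$$\lim_{K\to\infty}\ \limsup_{n\to\infty}\ \sup_{V(z)>K}\big|n^{-D/2}h(z)-\bar c\big|=0.\tag{11}$$

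Apply Lemma 4 with $t_0=0$ and $\mu=h(Z_0)\sim\bar c\,n^{D/2}$. In (8), states with $V\le K$ contribute $O_K(1)$, by Lemma 1 and the boundedness of $h/\mu$. By (11), the other states contribute an arbitrarily small multiple of $\mu$ when $K$ is large. ∎

### A.10 Proof of Theorem 4

Put $\rho=1-1/(2n)$. The table of rates and identity (2) hold for all $\alpha,\beta\in[0,1]$. For the stopped chain, they give
$$\mathrm EV_t=\rho^tV_0.\tag{12}$$

**(a)** Since $nV$ is an integer and $V_0\le n$, we have $\Pr(V_t>0)\le n^2\rho^t$. At a nonzero state with $V=0$ we must have $a=0$, and hence $m=0$. The only move from there is $k\to k-1$, which has probability at least $k/(2n)$. After $t$ further steps, the expectation of $k$ is at most $n\rho^t$. Thus $\Pr(T>2t)\le(n^2+n)\rho^t$.

**(b)** For $D=1$ we have $W=O(\sqrt n)$, so Section A.4 gives $h\le C\sqrt n\,V$. For $t\ge n$, Markov's inequality and (12) yield
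$$\Pr(T>t)\le\frac{\mathrm Eh(Z_{t-n})}n\le\frac{C\rho^tV_0}{\sqrt n}.\tag{13}$$

For the lower bound, (2) and $|V_{t+1}-V_t|\le1$ give $\mathrm EV_{t+1}^2\le\rho^2\,\mathrm EV_t^2+\Pr(T>t)$. Hence
$$\mathrm EV_t^2\le\rho^{2t}V_0^2+\sum_{s<t}\rho^{2(t-1-s)}\Pr(T>s).$$
The terms with $s<n$ sum to at most $C\rho^{2t}h(Z_0)\le C\sqrt n\,\rho^tV_0$. By (13), the other terms sum to at most
$$\frac{C\rho^tV_0}{\sqrt n}\sum_{s<t}\rho^{t-s}\le C\sqrt n\,\rho^tV_0.$$
The Cauchy–Schwarz inequality now gives
$$\Pr(T>t)\ge\frac{(\mathrm EV_t)^2}{\mathrm EV_t^2}\ge\frac{\rho^tV_0}{\rho^tV_0+C\sqrt n}.$$
Together with (13), this proves the claim. ∎

### A.11 Proof of Corollary 2

The visits of the unstopped chain to $0$ form a renewal process. The mean time between visits is $1$ plus a weighted average of $h$ over the four neighbours of $0$. This is $\Theta(n^{D/2})$ by Theorem 1, and the strong law of large numbers gives the result. ∎
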